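# The Limits of Multinomial Diversity Measures: Elementary Symmetric Functions, Log-Sums, and Sharp Approximation Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

*Kreutz-Delgado and Rao asked whether separable concave diversity measures can be approximated arbitrarily well by their signomial "$\mathcal S$-functions," or by symmetric sums of multinomial terms. They cannot, and for nonnegative weights and exponents in $(0,1]$ we determine how close one can come. The main tool is a new inequality: every such sum is a nondecreasing function of the elementary symmetric polynomials of the magnitudes. It follows that, uniformly in the dimension and for nonzero magnitudes in a fixed interval $[\delta,\Delta]$, monotone combinations of these sums approximate a separable measure exactly as well as mixtures of log-sum penalties do. With $R=\Delta/\delta$, the worst approximation factor over nondecreasing concave penalties vanishing at zero is $R^{1/4}$ for $\mathcal S$-functions and $(1+o(1))\log R/\log\log R$ for monotone combinations of multinomial sums. The latter loss also occurs in basis selection, even if the measure is chosen after the linear system is known.*

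**Keywords:** Sparse Basis Selection; Diversity Measures; Signomials; Schur-Concavity; Elementary Symmetric Polynomials; Schur Functions; Log-Sum Penalty.

# 1 INTRODUCTION

A standard way to select a few vectors from an overcomplete dictionary is to minimize a diversity measure $d(x)$ subject to

$$Ax=b, \tag{1}$$

where $A$ is an $m\times n$ matrix of rank $m<n$. Kreutz-Delgado and Rao [8] argued that $d$ should be Schur-concave. They singled out the $\mathcal S$-functions, which are weighted combinations of power sums $\sum_i|x[i]|^p$, as a family that could be tuned to an application. They also proposed a much larger family, generated by symmetric sums of products $|x[i_1]|^{p_1}\cdots|x[i_l]|^{p_l}$. In their conclusions they ask whether either family approximates general separable concave functions arbitrarily well. In this paper we answer that question and measure the shortfall.

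Power sums alone are known not to determine the majorization order; they describe its catalytic relaxation [1, 16]. The work closest to ours compares vectors through their elementary symmetric polynomials $e_1,\dots,e_n$. Efroymson, Swartz, and Wendroff [4] showed that this comparison survives raising all entries to a common power $p\in(0,1]$, which covers products with equal exponents. Related monotonicity results hold for the Shannon entropy [12] and the sum of squared logarithms [2], and separable functions of this kind are studied in [14, 15]. From this literature we borrow the device of admitting complex roots, so that the $e_k$ range over a convex set. We know of no earlier result for products with arbitrary unequal exponents, which is what the question in [8] requires.

We make three contributions. First, we prove that every symmetric sum with exponents in $(0,1]$ is nondecreasing in $e_1,\dots,e_n$. Thus $n$ polynomial inequalities decide whether the whole infinite-dimensional family prefers one vector to another. The proof rests on a positivity theorem for Schur functions at complex arguments. Second, we reduce the best dimension-free approximation factor for a separable measure to a one-variable problem about the log-sum penalty of [3], and we construct linear systems on which that factor is lost. Third, we evaluate the worst case over concave penalties. Passing from power sums to monotone combinations of multinomial sums lowers the loss from a power of the dynamic range to slightly less than its logarithm, and no further.

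Section 2 defines the measures. Section 3 proves the monotonicity theorem and gives a three-dimensional counterexample to density. Section 4 determines the approximation factors, and Section 5 concludes. The positivity theorem is proved in the appendix.

# 2 MULTINOMIAL MEASURES OF DIVERSITY

The components of $x\in\mathsf R^n$ are written $x[i]$, and logarithms are natural. For a scalar penalty $g$ with $g(0)=0$ we put $d_g(x)=\sum_i g(|x[i]|)$.

## 2.1 Symmetric Sums and Derived Measures

For $p=(p_1,\dots,p_l)$, $1\le l\le n$, let

$$M_p(x)=\sum_{i_1,\dots,i_l\ \text{distinct}}|x[i_1]|^{p_1}\cdots|x[i_l]|^{p_l}. \tag{2}$$

**Definition 1** (Multinomial Measures) *A* multinomial measure *is a finite nonnegative combination of sums $M_p$ with all exponents in $(0,1]$. It is a* positive $\mathcal S$-function *if every term has $l=1$.*

Theorem 3 shows that the bound $p_j\le1$ is forced if each term is to be Schur-concave in every dimension. The $\mathcal S$-functions of [8] may also contain negative powers and a negative linear term. A negative power gives the value $-\infty$ at every vector with a zero entry, and a negative linear term makes the function unbounded below on the solutions of (1). We exclude both from the quantitative theory, but the counterexample in Section 3.3 covers them.

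Measures are often transformed before use, as when a power sum is replaced by a Rényi entropy. We allow all monotone operations of this kind.

**Definition 2** (Derived Measures) *A function $h:\mathsf R^n\to\mathsf R$ is* derived from *a family of measures if $h(x)\le h(y)$ whenever $d(x)\le d(y)$ for every $d$ in the family.*

Derived measures are closed under sums, maxima, minima, nondecreasing transformations, pointwise limits, and products of nonnegative members.

## 2.2 Elementary Symmetric Polynomials

Define $e_k(x)$ by

$$\prod_i\bigl(1+w|x[i]|\bigr)=\sum_{k\ge0}e_k(x)\,w^k. \tag{3}$$

For $1\le k\le n$, $e_k=M_{(1,\dots,1)}/k!$ is a multinomial measure. Appending zeros to $x$ does not change it.

**Definition 3** (Elementary Order) *We write $x\sqsubseteq y$ if $e_k(x)\le e_k(y)$ for all $k\ge1$.*

We use three classical facts about nonnegative vectors. Each $e_k$ is Schur-concave [11]. By Newton's inequalities [6], $k\,e_k/e_{k-1}$ is nonincreasing in $k$ as long as $e_{k-1}>0$. Finally, by the Marcus–Lopes inequality [10],

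$$e_k(x+y)^{1/k}\ge e_k(x)^{1/k}+e_k(y)^{1/k},\qquad x,y\ge0. \tag{4}$$

# 3 MONOTONICITY IN THE ELEMENTARY ORDER

We will differentiate $M_p$ with respect to the $e_k$. The segment between two real-rooted polynomials can contain polynomials with nonreal roots, so the sign of the derivative must be controlled there as well.

## 3.1 Schur Functions at Complex Roots

Fix integers $n,N\ge2$. For $c\in(0,\infty)^n$ let $\xi_1,\dots,\xi_n$ be the roots of

$$\chi(z)=z^n-c_1z^{n-1}+c_2z^{n-2}-\cdots+(-1)^nc_n .$$

Since $(-1)^n\chi(-t)>0$ for $t\ge0$, no root lies in $(-\infty,0]$. Powers are taken on the principal branch, and we put $u_i=\xi_i^{1/N}$, so that $|\arg u_i|<\pi/N$. Write $V(u)=\det[u_i^{j-1}]$. For a set of integers $J=\{a_1<\dots<a_n\}$ define

$$D(J)=\frac{\det[u_i^{a_j}]}{V(u)}. \tag{5}$$

This is $(u_1\cdots u_n)^{a_1}$ times a Schur polynomial in $u$ [9], so it is defined even when roots coincide. It is real, because the $u_i$ are closed under conjugation, and it is continuous in $c$. Translating $J$ by one multiplies $D(J)$ by $u_1\cdots u_n=c_n^{1/N}>0$.

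**Definition 4** (Chains) *A finite set $J$ of integers is a* chain *if each $a\in J$ can be given an integer label $\ell(a)$, with*

$$\ell(a)N\le a\le(\ell(a)+1)N,$$

*so that the labels used form a set of consecutive integers. Labels may be repeated.*

**Theorem 1** (Positivity on Chains) *For every $c\in(0,\infty)^n$ and every $n$-element chain $J$, $D(J)>0$.*

The proof, given in the appendix, deforms $c$ from a polynomial with positive roots. A first zero of some $D(J)$ is shown to force a zero coefficient $c_k$.

## 3.2 The Main Inequality

**Theorem 2** (Multinomial Measures Induce the Elementary Order) *Let $x,y\in\mathsf R^n$. Then $d(x)\le d(y)$ for every multinomial measure $d$ if and only if $x\sqsubseteq y$.*

**Proof.** Necessity holds because each $e_k$ is a multinomial measure. For sufficiency it is enough to treat one sum $M_p$, and we may assume $n\ge2$. Suppose first that the exponents are multiples of $1/N$, with $N\ge2$. Pad $p$ with zeros to length $n$ and put

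$$F(c)=\sum_{\pi}\prod_{i=1}^n\xi_i^{\,p_{\pi(i)}},$$

where $\pi$ runs over the permutations of $1,\dots,n$. If $x>0$ and $c_k=e_k(x)$, then $F(c)=(n-l)!\,M_p(x)$. The function $F$ is real, and it is a polynomial in the power sums

$$\sum_i u_i^r=\frac1{2\pi\mathrm i}\oint z^{r/N}\frac{\chi'(z)}{\chi(z)}\,dz,$$

where the contour surrounds the roots and avoids $(-\infty,0]$. Hence $F$ is smooth on $(0,\infty)^n$. We claim that $\partial F/\partial c_k\ge0$. By continuity it suffices to prove this where the roots are distinct.

Let $P(z)=\sum_{j=1}^n w_jz^{p_j}$, with indeterminates $w_j$. Then $F$ is the coefficient of $w_1\cdots w_n$ in $G=\prod_iP(\xi_i)$. Differentiating $\chi(\xi_i)=0$ gives $\partial\xi_i/\partial c_k=(-1)^{k-1}\xi_i^{n-k}/\chi'(\xi_i)$. Therefore

$$\begin{aligned}
\frac{\partial G}{\partial c_k}
&=(-1)^{k-1}\sum_i\frac{\xi_i^{n-k}P'(\xi_i)}{\chi'(\xi_i)}\prod_{j\ne i}P(\xi_j)\\
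&=\frac{(-1)^{k-1}}{V(\xi)}\det\bigl[P,\ zP,\ \dots,\ z^{n-2}P,\ z^{n-k}P'\bigr].
\end{aligned} \tag{6}$$

Row $i$ of the determinant is evaluated at $z=\xi_i$, and the second equality is its expansion along the last column.

Move the last column $k-1$ places to the left, into position $q=n-k+1$. This cancels the sign. Put

$$\ell_j=j-1\quad(j<q),\qquad \ell_j=j-2\quad(j\ge q).$$

Column $j\ne q$ is now $z^{\ell_j}P$, and column $q$ is $z^{\ell_q}\sum_jp_jw_jz^{p_j}$. Extracting the coefficient of $w_1\cdots w_n$ yields

$$\frac{\partial F}{\partial c_k}=\sum_\pi p_{\pi(q)}\,T_\pi,
\qquad T_\pi=\frac{\det\bigl[\xi_i^{\,\ell_j+p_{\pi(j)}}\bigr]}{V(\xi)}. \tag{7}$$

We have $T_\pi\ge0$ whenever the exponents $\ell_j+p_{\pi(j)}$ are nondecreasing in $j$. Indeed, $T_\pi=0$ if two of them coincide. Otherwise the integers $N(\ell_j+p_{\pi(j)})$ form a chain $J$ with labels $\ell_j$, and $T_\pi=D(J)/D(J_0)$ for the chain $J_0=\{0,N,\dots,(n-1)N\}$. This ratio is positive by Theorem 1.

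If $k=n$, the $\ell_j$ increase strictly. Since $0\le p_j\le1$, the exponents are then always nondecreasing, and the claim follows.

If $k<n$, the only repeated label is $\ell_{q-1}=\ell_q$. Exchanging $\pi(q-1)$ and $\pi(q)$ reverses the sign of $T_\pi$, so (7) becomes

$$\frac{\partial F}{\partial c_k}=\sum_{\pi:\ p_{\pi(q)}>p_{\pi(q-1)}}\bigl(p_{\pi(q)}-p_{\pi(q-1)}\bigr)T_\pi . \tag{8}$$

In every remaining term the exponents are nondecreasing. This proves the claim.

Integrating along a segment in $(0,\infty)^n$ gives $M_p(x)\le M_p(y)$ for positive vectors $x\sqsubseteq y$. Continuity in $p$ removes the assumption of rational exponents. For general vectors, the identity

$$e_k(|x|+\epsilon\mathbf 1)=\sum_{j=0}^k\binom{n-j}{k-j}\epsilon^{k-j}e_j(x)$$

shows that $x\sqsubseteq y$ implies $|x|+\epsilon\mathbf 1\sqsubseteq|y|+\epsilon\mathbf 1$. Let $\epsilon\downarrow0$. ■

Thus the measures derived from the multinomial family are exactly the nondecreasing functions of $(e_1,\dots,e_n)$. The range of exponents cannot be enlarged.

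**Theorem 3** (The Range of Exponents is Sharp) *For $p_1,\dots,p_l>0$ the following are equivalent: (a) every $p_j\le1$; (b) $M_p$ preserves $\sqsubseteq$ for every $n\ge l$; (c) $M_p$ is Schur-concave on the nonnegative orthant for every $n\ge l$.*

**Proof.** Theorem 2 shows that (a) implies (b), and Schur-concavity of the $e_k$ shows that (b) implies (c). Suppose some exponent, say $p_1$, exceeds 1. The vector $y=(\frac{n+1}2,\frac12,\dots,\frac12)$ majorizes $\mathbf 1$. The terms of (2) with $i_1=1$ give $M_p(y)\ge\gamma n^{p_1+l-1}$ for large $n$, with $\gamma>0$ independent of $n$. Since $M_p(\mathbf 1)\le n^l$, (c) fails. ■

## 3.3 A Counterexample in Three Dimensions

**Theorem 4** (Failure of Density) *Let $g(s)=\min(s,4)$, $x=(1,4,4)$, and $y=(2,2,5)$. Let $h$ be derived from the family consisting of the multinomial measures, the functions $-M_p$ with all exponents negative, and all functions of the 1-norm, the 2-norm, and the number of nonzero entries. Then $|h-d_g|\ge\frac12$ at $x$ or at $y$.*

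**Proof.** The values of $(e_1,e_2,e_3)$ are $(9,24,16)$ at $x$ and $(9,24,20)$ at $y$. Hence the two vectors have the same 1-norm and 2-norm, and Theorem 2 applies to the multinomial measures.

The partial products of the decreasingly ordered reciprocals are $1,\frac14,\frac1{16}$ for $x$ and $\frac12,\frac14,\frac1{20}$ for $y$. For negative exponents, $M_p$ is a symmetric, convex, increasing function of the logarithms of the reciprocals. Such functions preserve weak submajorization [11], so $M_p(x)\ge M_p(y)$.

Thus $h(x)\le h(y)$, whereas $d_g(x)=9$ and $d_g(y)=8$. ■

This covers every $\mathcal S$-function of [8], whether unnormalized or 1-normalized.

# 4 SHARP APPROXIMATION FACTORS

Fix $I=[\delta,\Delta]$ with $0<\delta<\Delta$, and let $R=\Delta/\delta$. A vector *has range $I$* if the magnitudes of its nonzero entries lie in $I$. Throughout this section $g(0)=0$, and $g$ is continuous and positive on $I$. We say that $h$ *approximates $d_g$ within $K$* if $d_g\le h\le K\,d_g$ on all vectors of range $I$.

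## 4.1 Preliminaries

Consider the two families of scalar penalties

$$\Psi_{\rm pow}=\{s^p:0\le p\le1\},\qquad
\Psi_{\log}=\Bigl\{\psi_w(s)=\frac{\log(1+ws)}{\log(1+w)}:0\le w\le\infty\Bigr\},$$

where $\psi_0(s)=s$ and $\psi_\infty(s)=1$ for $s>0$. Both families are compact in $C(I)$. Their members are positive and satisfy $\psi(\lambda s)\le\lambda\psi(s)$ for $\lambda\ge1$. For either family let

$$\kappa(g)=\inf\{K:\ g\le\phi\le Kg\text{ on }I\text{ for some }\phi\in\operatorname{cone}\Psi\}, \tag{9}$$

where the cone consists of finite nonnegative combinations. We write $\kappa_{\rm pow}$ and $\kappa_{\log}$ for the two cases. Omitting the endpoint values of $p$ or $w$ does not change (9), since these members are uniform limits of the others on $I$.

**Lemma 1** *Let $\Psi$ be either family and let $0<K<\kappa(g)$. There are vectors $x,y$, possibly of different lengths, with all entries in $I$, and a number $\lambda>1$, such that*

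$$d_g(x)>K\,d_g(y),\qquad \sum_i\psi(\lambda^2x[i])\le\sum_i\psi(y[i])\quad\text{for all }\psi\in\Psi. \tag{10}$$

**Proof.** Choose $K<K'<\kappa(g)$. The convex set $\{(\phi-g,\,K'g-\phi):\phi\in\operatorname{cone}\Psi\}$ misses the open cone of strictly positive pairs in $C(I)^2$. By the Hahn–Banach theorem there are finite nonnegative measures $\mu,\nu$, not both zero, with

$$\int(\phi-g)\,d\mu+\int(K'g-\phi)\,d\nu\le0\qquad\text{for all }\phi\in\operatorname{cone}\Psi .$$

Taking $\phi=0$ gives $\int g\,d\mu\ge K'\int g\,d\nu$. Taking large multiples of $\psi\in\Psi$ gives $\int\psi\,d\mu\le\int\psi\,d\nu$. These inequalities force both measures to be nonzero.

Multiply $\nu$ by a constant slightly larger than one. Then $\int g\,d\mu>K\int g\,d\nu$, and for some $\lambda>1$ we have $\lambda^2\int\psi\,d\mu<\int\psi\,d\nu$ throughout $\Psi$. By compactness of $\Psi$, these strict inequalities survive approximation of $\mu$ and $\nu$ by finitely supported measures with rational weights. Clear denominators, and let $x$ and $y$ list the atoms with multiplicity. Finally use $\psi(\lambda^2s)\le\lambda^2\psi(s)$. ■

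The next lemma turns an inequality between the products (3) into an inequality between their coefficients. Passing to many copies is a familiar idea in catalytic majorization [1], and the coefficient estimate is a crude relative of Gurvits's bounds [5]. Let $x^{(L)}$ denote the concatenation of $L$ copies of $x$.

**Lemma 2** *Let $x,y$ be positive vectors with $\prod_i(1+wx[i])\le\prod_i(1+wy[i])$ for all $w>0$, and let $0<\theta<1$. Then $\theta x^{(L)}\sqsubseteq y^{(L)}$ for all sufficiently large $L$.*

**Proof.** Letting $w\to0$ gives $e_1(x)\le e_1(y)$. Letting $w\to\infty$ shows that $x$ is no longer than $y$. We therefore need only consider $k$ at most the length of $y^{(L)}$.

Fix such a $k$, and put $w=e_{k-1}(y^{(L)})/e_k(y^{(L)})$ and $t_j=e_j(y^{(L)})w^j$. Newton's inequalities give $t_j\ge t_{j-1}$ for $j\le k$, and $t_j\le\frac{k}{k+1}t_{j-1}$ for $j>k$. Hence $\sum_jt_j\le(2k+1)t_k$. The hypothesis, raised to the power $L$, gives $e_k(x^{(L)})w^k\le\sum_jt_j$. Thus

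$$e_k(x^{(L)})\le(2k+1)\,e_k(y^{(L)}).$$

Choose $k_0$ so that $\theta^k(2k+1)\le1$ for $k\ge k_0$. This settles those $k$ for every $L$. For each of the finitely many $k<k_0$, we have $L^{-k}e_k(x^{(L)})\to e_1(x)^k/k!$, and likewise for $y$. The required inequality follows for large $L$ because $\theta e_1(x)<e_1(y)$. ■

## 4.2 The Exact Factor

**Theorem 5** (Multinomial Measures are Exactly as Good as Log-Sums)

*(a) If $K>\kappa_{\log}(g)$, then in every dimension some measure derived from the multinomial family approximates $d_g$ within $K$.*

*(b) If $0<K<\kappa_{\log}(g)$, then in all sufficiently large dimensions no such measure does. Moreover, there is a system (1) with basic solutions $\hat x,\hat y$ of range $I$ such that*

$$d_g(\hat x)>K\,d_g(\hat y),$$

*and yet $\hat x$ is a global minimizer of every multinomial measure $d$. It is the unique global minimizer unless $d(\hat x)=d(\hat y)=0$.*

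*(c) Part (a) and the first assertion of (b) hold for measures derived from positive $\mathcal S$-functions, with $\kappa_{\rm pow}$ in place of $\kappa_{\log}$.*

**Proof.** (a) Choose $\phi(s)=\sum_j\omega_j\log(1+w_js)$, with $\omega_j,w_j>0$, such that $g\le\phi\le Kg$ on $I$. By (3),

$$d_\phi(x)=\sum_j\omega_j\log\Bigl(1+\sum_{k=1}^n w_j^k\,e_k(x)\Bigr). \tag{11}$$

This is a derived measure, and it approximates $d_g$ within $K$.

(b) Take $x,y,\lambda$ from Lemma 1, and apply Lemma 2 to $\lambda^2x$ and $y$ with $\theta=1/\lambda$. For large $L$, the vectors

$$\hat x=(x^{(L)},0),\qquad \hat y=(0,y^{(L)}),$$

placed on complementary sets of coordinates, satisfy $\lambda\hat x\sqsubseteq\hat y$ and $d_g(\hat x)>Kd_g(\hat y)$. By Theorem 2, every derived measure has $h(\hat x)\le h(\hat y)$. An approximation within $K$ would give

$$d_g(\hat x)\le h(\hat x)\le h(\hat y)\le Kd_g(\hat y),$$

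which is false. Appending zeros gives the same contradiction in every larger dimension.

Now let $n$ be the length of $\hat x$. Let $A$ be an $(n-1)\times n$ matrix whose nullspace is spanned by $\hat y-\hat x$, and put $b=A\hat x$. The null vector has no zero entry, so any $n-1$ columns are independent, and $\hat x,\hat y$ are basic solutions, possibly degenerate. The solutions of (1) are $z(t)=(1-t)\hat x+t\hat y$, $t\in\mathsf R$. Since the supports are disjoint, (4) gives

$$e_k(z(t))^{1/k}\ge|1-t|\,e_k(\hat x)^{1/k}+|t|\,e_k(\hat y)^{1/k}\ge\lambda_t\,e_k(\hat x)^{1/k},$$

where $\lambda_t=|1-t|+\lambda|t|$ exceeds 1 for $t\ne0$. By Theorem 2,

$$d(z(t))\ge d(\lambda_t\hat x)\ge d(\hat x)$$

for every multinomial measure $d$. Each $M_p$ is homogeneous of positive degree, so the last inequality is strict when $t\ne0$ and $d(\hat x)>0$. If instead $d(\hat x)=0<d(\hat y)$, then $d(z(t))\ge d(t\hat y)>0$ for $t\ne0$.

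(c) The upper bound is immediate from (9). For the lower bound, apply Lemma 1 to $\Psi_{\rm pow}$ and pad $x,y$ with zeros to a common length. Every positive $\mathcal S$-function has $d(x)\le d(y)$, and the contradiction in (b) applies. ■

We can now identify the penalties for which the approximation can be made arbitrarily good.

**Theorem 6** (The Approximable Penalties) *Measures derived from the multinomial family approximate $d_g$ within every $K>1$, in every dimension, if and only if*

$$g(s)=\int_{[0,\infty]}\psi_w(s)\,d\rho(w),\qquad s\in I, \tag{12}$$

*for some finite nonnegative measure $\rho$.*

**Proof.** By Theorem 5 the condition is $\kappa_{\log}(g)=1$. Equivalently, $g$ is a uniform limit on $I$ of functions (12) with finitely supported measures $\rho_j$. Since $\psi_w(\delta)\ge\min(\delta,1)$, the masses of these measures are bounded. A weakly convergent subsequence on $[0,\infty]$ gives (12). Conversely, discretizing $\rho$ gives such an approximating sequence. ■

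The functions (12) are the Thorin–Bernstein functions [13]. Their connection with the elementary order is known [14, 15]; Theorem 2 is what ties them to the multinomial family. They are real analytic and are convex functions of $\log s$. Convexity in $\log s$ is not sufficient. The concave penalty equal to $s$ for $s\le1$ and to $1+\log s$ for $s\ge1$ has that property, but it fails (12) whenever $\delta<1<\Delta$.

## 4.3 The Worst Concave Penalty

Let $\mathcal G$ be the set of nondecreasing concave functions on $[0,\infty)$ with $g(0)=0$ that are not identically zero.

**Theorem 7** (Worst-Case Factors) *For $R\ge e$,*

$$\sup_{g\in\mathcal G}\kappa_{\rm pow}(g)=R^{1/4}, \tag{13}$$

$$\frac{\log R}{1+\log\log R}\ \le\ \sup_{g\in\mathcal G}\kappa_{\log}(g)\ \le\ \frac{\log(1+R\log R)}{\log(1+\log R)}. \tag{14}$$

*Both bounds in (14) are $(1+o(1))\log R/\log\log R$ as $R\to\infty$.*

**Proof.** Interpolate $g\in\mathcal G$ linearly at $0$ and at a fine partition of $I$. This exhibits $g$ as a uniform limit on $I$ of nonnegative combinations of the caps $g_\tau(s)=\min(s,\tau)$, $\tau\in I$. The inequalities in (9) can be added, so it suffices to prove the upper bounds for caps.

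For (13), take $\phi(s)=\tau(s/\tau)^p$ with $p=\log(\tau/\delta)/\log R$. Then $\phi\ge g_\tau$. The ratio $\phi/g_\tau$ is largest at the endpoints of $I$, where it equals $R^{p(1-p)}\le R^{1/4}$. Conversely, let $\tau=\sqrt{\delta\Delta}$, and suppose $g_\tau\le\phi\le Kg_\tau$ with $\phi\in\operatorname{cone}\Psi_{\rm pow}$. By the Cauchy–Schwarz inequality,

$$\tau\le\phi(\tau)\le\sqrt{\phi(\delta)\phi(\Delta)}\le K\sqrt{\delta\tau},$$

so $K\ge R^{1/4}$.

For (14), take $\phi(s)=\tau\psi_w(s/\tau)$ with $w=\log R\ge1$. Concavity and monotonicity give $\phi\ge g_\tau$. The ratio $\phi/g_\tau$ is at most $w/\log(1+w)$ for $s\le\tau$, and at most $\log(1+wR)/\log(1+w)$ for $\tau\le s\le\Delta$. The second bound is the larger.

Conversely, put $\theta=\log\log R/\log R$ and $\tau=\delta^{1-\theta}\Delta^\theta=\delta\log R$. Every $\phi\in\operatorname{cone}\Psi_{\log}$ is convex in $\log s$. Hence $g_\tau\le\phi\le Kg_\tau$ implies

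$$\tau\le\phi(\tau)\le(1-\theta)\phi(\delta)+\theta\phi(\Delta)\le K(\delta+\theta\tau),$$

which is the lower bound in (14). ■

## 4.4 Discussion

At a dynamic range of $R=10^8$, the worst factor is $100$ for positive $\mathcal S$-functions, and lies between $4.7$ and $7.2$ for measures derived from the multinomial family. The extension proposed in [8] therefore brings a real gain. By (11), all of this gain is already available from mixtures of log-sums. These are separable and strictly concave on each orthant, and their scaling matrices $\operatorname{diag}(\phi'(|x[i]|)/|x[i]|)$ are positive definite at points with nonzero entries. They fit the affine scaling iteration of [8] without any evaluation of the sums (2).

Theorem 2 holds in each fixed dimension, but the factor in Theorem 5 is a worst case over all dimensions. The systems that exhibit it are specially constructed, and we make no claim about random dictionaries. Products that mix positive and negative exponents are not treated.

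# 5 CONCLUSIONS

Symmetric sums of products with exponents in $(0,1]$ induce exactly the order given by the elementary symmetric polynomials. As a result, neither these sums nor any monotone combination of them can approximate all separable concave measures. Uniformly in the dimension, on a fixed range of magnitudes, their approximating power is that of mixtures of log-sum penalties. Their worst loss on nondecreasing concave penalties is asymptotic to $\log R/\log\log R$, against $R^{1/4}$ for positive $\mathcal S$-functions. The exact factor for a prescribed penalty in a prescribed dimension remains open.

# APPENDIX

In this appendix we prove Theorem 1. The induction on the width of an index set follows the pattern of Fekete's criterion for total positivity [7].

Call the multiples of $N$ *posts*. A post has two possible labels and any other integer has one. Every labeling of a chain is nondecreasing. The *width* of $J$ is $\max J-\min J$, and a *hole* is an integer between $\min J$ and $\max J$ that is not in $J$. We write $J[a\to h]$ for $(J\setminus\{a\})\cup\{h\}$.

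**Lemma 3** *Let $J$ be a nonempty chain.*

*(i) Adding an integer in $[\min J-N,\ \max J+N]$ gives a chain. If $|J|\ge2$, so does deleting the smallest or the largest element.*

*(ii) If $a\in J$ is not a post, and $h$ is the nearest integer outside $J$ on a given side of $a$, then $J[a\to h]$ is a chain.*

**Proof.** (i) The added integer can be given a label that is already used, or one adjacent to those used. An extreme element carries an extreme label, so deleting it leaves the labels consecutive.

(ii) By symmetry suppose $h>a$, and let $\ell$ be the label of $a$. If $h=a+1$, give $h$ the label $\ell$. Otherwise $J\cup\{h\}$ is a chain by (i), and it contains $a+1$ and $a+2$. If $a+1$ has label $\ell$, delete $a$. If not, then $a+1$ is a post labeled $\ell+1$. Since $N\ge2$, the element $a+2$ also has label $\ell+1$. Relabel $a+1$ by $\ell$ and delete $a$. ■

We also use the three-term Plücker relation. Let $B$ be a set of $n-2$ integers, let $r_1<r_2<r_3<r_4$ be integers outside $B$, and put $[ij]=D(B\cup\{r_i,r_j\})$. Then

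$$[13][24]=[12][34]+[14][23]. \tag{15}$$

This is an identity between Laurent polynomials in $u$, so it remains valid at repeated roots.

**Proof of Theorem 1.** Let $\Omega$ be the set of $c\in(0,\infty)^n$ at which $D(J)>0$ for all $n$-element chains. It contains every $c$ for which the roots are positive, since Schur polynomials have nonnegative coefficients. It is open, because there are only finitely many $n$-element chains up to translation. We show that it is also closed in the connected set $(0,\infty)^n$, which proves the theorem.

At a limit point $c\in(0,\infty)^n$ of $\Omega$ we have $D(J)\ge0$ for all $n$-element chains. Suppose that $D$ vanishes on some of them, and let $\mathcal Z$ be the set of those of least width. Thus $D>0$ on all narrower chains. For a set of consecutive integers starting at $a_1$, $D=c_n^{a_1/N}>0$. Hence every member of $\mathcal Z$ has a hole.

*Step 1: the ends cannot move outward.* Call a chain $J=\{a_1<\dots<a_n\}$ *free at the top* if $J[a_n\to a_n+1]$ is a chain. By Lemma 3(ii), this holds if $a_n$ is not a post. By Lemma 3(i) and $N\ge2$, it also holds if $a_{n-1}=a_n-1$.

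Suppose $J\in\mathcal Z$ is free at the top, and let $h$ be a hole. Apply (15) with

$$B=J\setminus\{a_1,a_n\},\qquad (r_1,r_2,r_3,r_4)=(a_1,\ h,\ a_n,\ a_n+1).$$

The left side vanishes because $[13]=D(J)$. The four sets on the right are chains: that of $[14]$ by assumption, and the others by Lemma 3(i). The sets of $[12]$ and $[23]$ are narrower than $J$, so these two factors are positive. Hence $[34]=0$, that is,

$$D(J')=0\quad\text{for}\quad J'=\{a_2,\dots,a_n,a_n+1\}.$$

The chain $J'$ is no wider than $J$. By minimality the widths are equal, so $a_2=a_1+1$ and $J'\in\mathcal Z$. The two largest elements of $J'$ are adjacent, so $J'$ is again free at the top. Repeating the argument gives $a_{j+1}=a_j+1$ for every $j<n$, which contradicts the existence of a hole.

Thus no member of $\mathcal Z$ is free at the top. Chains and relation (15) are symmetric under reversal of order, so the same argument applies at the bottom. Consequently, in every $J\in\mathcal Z$, the ends $a_1,a_n$ are posts, and $a_1+1$ and $a_n-1$ are holes.

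*Step 2: all elements can be taken to be posts.* Translation by multiples of $N$ preserves $\mathcal Z$. Among its members with $a_1=0$, choose $J$ with the least sum of elements. Suppose $a\in J$ is not a post, and let $h<a<h'$ be the nearest integers outside $J$. By Step 1, both are holes. Apply (15) with

$$B=J\setminus\{a,a_n\},\qquad (r_1,r_2,r_3,r_4)=(h,\ a,\ h',\ a_n).$$

Here $[24]=D(J)=0$. The factors $[12]=D(J[a_n\to h])$ and $[23]=D(J[a_n\to h'])$ belong to narrower chains and are positive. The factors $[34]=D(J[a\to h'])$ and $[14]=D(J[a\to h])$ belong to chains by Lemma 3(ii), and are nonnegative. Therefore $D(J[a\to h])=0$. This chain has the same ends as $J$ and a smaller sum, a contradiction.

*Step 3: $D$ does not vanish on a chain of posts.* A chain with $n$ elements uses at most $n$ consecutive labels, so its width is at most $nN$. The set $J$ of Step 2 is therefore $\{0,N,\dots,nN\}$ with one element $(n-k)N$ removed, where $0\le k\le n-1$. The numerator of (5) is then the alternant in $\xi$ for the $k$-th elementary symmetric polynomial [9]. With $c_0=1$,

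$$D(J)=c_k\,\frac{V(\xi)}{V(u)}=c_k\prod_{i<j}\ \prod_{\zeta^N=1,\ \zeta\ne1}(u_j-\zeta u_i).$$

No factor vanishes, because $c_k>0$ and the $u_i$ are nonzero with $|\arg u_i|<\pi/N$. This contradicts $J\in\mathcal Z$. Hence $c\in\Omega$, and $\Omega$ is closed. ■
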